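\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\K{\mathcal K}
\def\I{\mathcal I}
\def\1{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}

\title{Two-Phase Convection--Diffusion with Controlled Conductivity and Capacity: Non-Uniqueness for Measurable Controls of Large Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a one-dimensional medium with two phases, in which one player controls the conductivity and another the heat capacity, as functions of time. Piecewise constant controls determine the state. We prove that measurable controls need not. Suppose that both coefficients of one phase can be switched between $1$ and $R>e^{\sqrt2\pi}\approx85.02$. Then two sequences of piecewise constant controls can have the same $L^1$ limit while their states converge to different solutions. The same construction shows that uniqueness in law can fail for a uniformly elliptic skew diffusion on the line, with a single interface and coefficients measurable in time.

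Conversely, suppose that the logarithm of the ratio of the two diffusivities oscillates by less than an absolute constant. Then the state depends continuously on the controls, and uniqueness in law holds for every Borel skewness bounded away from $\pm1$ and every initial law with no atom at the interface. Among the power laws linking conductivity and capacity, exactly three give continuous dependence at every contrast. We apply these results to a heat regulation game with additive noise.
\end{abstract}

\section{Introduction}

Parabolic equations with discontinuous coefficients, with or without random forcing, describe the transport of heat and matter in layered and composite media. They are closely tied to skew diffusions, for which we refer to the survey \cite{Lejay}. When the properties of the medium can be adjusted from outside, the coefficients become controls. When two agents adjust them, one obtains a differential game.

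Agram and Zougar \cite{AZ} formulated such a game for stochastic equations governed by the operator
\begin{equation}\label{op}
\mathcal A=\frac{\rho}{2}\,\partial_x\big(a\,\partial_x\big)+b\,\partial_x ,
\end{equation}
and derived maximum principles for its Nash equilibria. Their controls are predictable processes, hence only measurable in time. They act on the conductivity $a$ and on the convection $b$, while the weight $\rho$, the reciprocal of the heat capacity, stays fixed. An action that changes the conductivity of a material will in general change its capacity too. We therefore let $\rho$ be controlled as well, and we ask the question that comes before any notion of equilibrium: \emph{do the controls determine the state?}

We work with two phases, so that $\rho,a,b$ take values $\rho^\pm(t),a^\pm(t),b^\pm(t)$ for $\pm x>0$. Put $\sigma^\pm=\sqrt{\rho^\pm a^\pm}$ and $\gamma=\rho^+/\rho^-$. The equation $\partial_tY=\mathcal AY$ is the transmission problem
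\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_tY=\tfrac12(\sigma^\pm)^2Y_{xx}+b^\pm Y_x\quad\text{for }\pm x>0,\qquad Y(0,\cdot)=\xi,\\
&Y(t,0+)=Y(t,0-),\qquad a^+Y_x(t,0+)=a^-Y_x(t,0-).
\end{aligned}\right.
\end{equation}
It governs the distribution function of the skew diffusion
\begin{equation}\label{sde}
dX_t=\sigma(t,X_t)\,dW_t-b(t,X_t)\,dt+\frac{\gamma(t)-1}{\gamma(t)+1}\,dL_t ,
\end{equation}
where $\sigma(t,x)=\sigma^+(t)\1_{\{x>0\}}+\sigma^-(t)\1_{\{x\le0\}}$ and $L$ is the symmetric local time of $X$ at $0$.

Uniqueness for \eqref{sde} is known in several cases. Without the local time term it holds for all measurable coefficients \cite[Exercise 7.3.3]{SV}. Le Gall \cite{LG} treated a constant skewness, and \'Etor\'e and Martinez \cite{EM} a skewness of class $C^1$ together with a time-dependent $\sigma$. Weinryb \cite{We} allowed a Borel skewness when $\sigma\equiv1$. Thus either the volatility or the skewness may be rough in time. The counterexamples to uniqueness of Nadirashvili \cite{Na} and Safonov \cite{Sa} concern elliptic operators in dimension at least three. The closest negative result in one dimension is that of Chen and Safonov \cite{CS}. They used homogenization to show that H\"older and Harnack estimates fail for \eqref{op} when the coefficients may oscillate in both $t$ and $x$.

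Our purpose is to treat the case where the volatility and the skewness are both merely measurable in time. The decisive quantity is the oscillation of $\kappa=\log(\sigma^+/\sigma^-)$. All coefficients are bounded, and $\rho^\pm,a^\pm$ are bounded away from zero.
\begin{itemize}
\item \emph{Non-uniqueness (Theorem \ref{main}).} Let $b=0$, $\rho^-=a^-=1$ and $\rho^+=a^+=u(t)\in\{1,R\}$, with $R>e^{\sqrt2\pi}$. For each initial law there is a control $u$, locally constant outside a closed null set, for which \eqref{sde} has two solutions with different laws. Both are limits of solutions with piecewise constant $\{1,R\}$-valued controls. If $R$ is large and $X_0=0$, one of them ends on the right and the other on the left, each with probability close to one.
\item \emph{Well-posedness (Theorem \ref{small}).} If $\kappa$ oscillates by at most an absolute constant $\delta_0$, then \eqref{sde} is weakly well posed for initial laws with no atom at $0$, and the solution of \eqref{pde} depends continuously on the coefficients in $L^1$. Neither regularity nor smallness is required of $\gamma$.
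\item \emph{Power laws (Theorem \ref{power}).} Under a material law $a^+/a^-=u^{\nu_1}$, $\rho^+/\rho^-=u^{\nu_2}$, continuous dependence holds for every compact range of the coefficients if and only if $\nu_1\nu_2(\nu_1+\nu_2)=0$.
\end{itemize}
The two-phase operator of \cite{AZ} has a constant ratio $\rho^+/\rho^-$, and continuous dependence holds for it (Lemma \ref{classical}). We do not determine the exact threshold between $\delta_0$ and $\sqrt2\pi$.

The non-uniqueness comes from a feedback. When the volatility of one phase oscillates quickly, any bias of the interface is amplified. We compute this amplification for short pulses and then iterate it over infinitely many time scales, until a bias of either sign sustains itself. Adding a constituent in small doses is the differential scheme of the theory of composites, and infinite nested laminates are also classical there; see \cite{No,Mi}, and \cite{DL} for a recent use of laminates in one-dimensional parabolic equations. That modulating both conductivity and capacity can break reciprocity is known for space-time periodic media \cite{TPB}. The positive result rests on the theorem of Coifman, McIntosh and Meyer \cite{CMM}, in the form given in \cite{AKM}.

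Section 2 sets up the problem and proves the positive results. Section 3 studies fast switching and proves non-uniqueness and the classification of power laws. Section 4 draws the consequences for a heat regulation game.

\section{The Two-Phase Convection--Diffusion Equation}

\subsection{Problem Formulation}

Fix $T>0$. Problem \eqref{pde} depends on $\rho^\pm,a^\pm$ only through
\[
z=(\sigma^+,\sigma^-,\gamma)\in(0,\infty)^3,
\]
which we call a \emph{mode}. A \emph{path} is a mode-valued function of time. A \emph{step path} is constant on each interval of a finite partition.

\begin{hypothesis}[Coefficients]
Paths are Borel and take values in a compact set of modes. The functions $b^\pm$ are Borel and bounded by a fixed constant.
\end{hypothesis}

\begin{hypothesis}[Initial state]
The function $\xi$ is continuous and has finite limits at $\pm\infty$.
\end{hypothesis}

For step coefficients, \eqref{pde} is solved by composing finitely many Markov semigroups.

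\begin{definition}
A compact set $\K$ of modes is \emph{stable} if the following holds for every $\xi$. Whenever $\K$-valued step paths $z_n$ and step functions $b_n^\pm$ converge in $L^1(0,T)$, the solutions of \eqref{pde} converge uniformly on $[0,T]\times\R$.
\end{definition}

Stability says precisely that the solution map has a continuous extension to measurable coefficients.

\paragraph{Notation.} The clocks of the two phases are $s^\pm(t)=\int_0^t\sigma^\pm(r)^2dr$, and $X^\pm=\max(\pm X,0)$. A \emph{$\sigma$-process} is a continuous adapted process $X$ that spends zero time at $0$ and satisfies
\[
X^\pm_t=X_0^\pm\pm\int_0^t\1_{\{\pm X_r>0\}}\sigma^\pm(r)\,dW_r+A^\pm_t .
\]
Here $W$ is a Brownian motion, and $A^\pm$ are continuous, nondecreasing, start from $0$, and grow only when $X=0$. We write $\mu^\pm(dt)=\E\,dA_t^\pm$. A \emph{$z$-diffusion} is a $\sigma$-process with
\[
dA^+_t=\gamma(t)\,dA_t^- .
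\]
By Tanaka's formula, the $z$-diffusions are the weak solutions of \eqref{sde} with $b=0$, and $L=A^++A^-$. The drift $-b$ is added by Girsanov's theorem.

To a mode we attach
\begin{equation}\label{kb}
\kappa=\log\frac{\sigma^+}{\sigma^-},\qquad \beta=\tanh\frac{\log\gamma-\kappa}{2},\qquad p^\pm=\frac{1\pm\beta}2,\qquad\text{so that}\quad\gamma=\frac{\sigma^+p^+}{\sigma^-p^-}.
\end{equation}
For a constant mode we have $X^\pm=\sigma^\pm Z^\pm$ and $A^\pm=\sigma^\pm p^\pm L(Z)$, where $Z$ is the skew Brownian motion whose excursions are positive with probability $p^+$ \cite{HS,Lejay}. Hence, for a step path and a given initial law, the $z$-diffusion exists, is unique in law, and is strong Markov. We call a mode \emph{matched} if $\beta=0$. This means that the thermal effusivities $\sqrt{a^\pm/\rho^\pm}$ of the two phases agree.

Let the coefficients be step functions, and let $X$ solve \eqref{sde}, where $X_0$ has a Lipschitz distribution function $\xi$. Then the solution of \eqref{pde} is
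\begin{equation}\label{dual}
Y(t,x)=\P(X_t\le x).
\end{equation}
Indeed, the density $g$ of $X_t$ solves $\partial_tg=\frac12(\sigma^\pm)^2g_{xx}+b^\pm g_x$ in the two phases. It also satisfies $(\sigma^+)^2g(t,0+)=\gamma(\sigma^-)^2g(t,0-)$, that is, $a^+g(t,0+)=a^-g(t,0-)$. Integration in $x$ gives \eqref{pde}. These $\xi$ and the constants span a dense set of initial states, and the solution map is a contraction for the supremum norm. So stability can be tested on \eqref{dual}.

\subsection{Some properties of the associated diffusion}

\begin{lemma}[Compactness]\label{compact}
Consider $\sigma$-processes with $0<\lambda\le\sigma^\pm\le\Lambda$.
\begin{enumerate}
\item[(i)] $A_t^\pm$ is $O(\sqrt t)$ in every $L^p$. Moreover, with constants uniform in the process,
\[
\P(|X_t-x|\le\eta)\le C_x(1+t^{-\alpha})\,\eta^{2\alpha},\qquad \alpha=\lambda^2/(2\Lambda^2),\quad 0<t\le T.
\]
\item[(ii)] Let $X^n$ be $\sigma_n$-processes whose initial laws converge and whose clocks converge uniformly to $s^\pm$. Then the laws of $(X^n,A^{n,+},A^{n,-})$ are tight, and every limit is a $\sigma$-process.
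\item[(iii)] Suppose also that these laws converge, and that $\sigma_n^\pm\to\sigma^\pm$ and $b_n^\pm\to b^\pm$ in $L^1$. Then the laws still converge after the drifts are added. If the limiting initial law has no atoms, the distribution functions converge uniformly in $(t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $|X|$ is the Skorokhod reflection of a martingale with volatility at most $\Lambda$, and its regulator is $A^++A^-$. The increments of $A^\pm$ are therefore bounded by the oscillation of that martingale. This gives the moment bounds and tightness.

Put $c=1/(2\Lambda^2)$, $\tau=\eta^2+t-r$ and $v(r,y)=\tau^{-\alpha}e^{-cy^2/\tau}$. Then $v_r+\frac12\sigma^2v_{yy}\le0$, and $v_y(r,-x)$ is bounded uniformly in $r$ and $\eta$. It\^o's formula for $v(r,X_r-x)$ gives (i).

By (i), a limit in (ii) spends no time at $0$. Hence $M^\pm=X^\pm-X_0^\pm-A^\pm$ are, in the limit too, orthogonal martingales with brackets $\int\1_{\{\pm X>0\}}ds^\pm$. The relations $\int|X|\,dA^\pm=0$ are also preserved. By L\'evy's theorem, $dW=dM^+/\sigma^+-dM^-/\sigma^-$ defines a Brownian motion. This proves (ii).

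In (iii), the Girsanov densities are stochastic exponentials of integrals with respect to $M^{n,\pm}$. The integrands $\mp b_n^\pm/(\sigma_n^\pm)^2$ are deterministic and converge in $L^2$. Approximating them by fixed step functions shows that the densities converge in law jointly with the processes. They are bounded in $L^2$, so the new laws converge. Finally, if $t_n\to t$, then $X^n_{t_n}$ converges in law to $X_t$, which has no atoms. P\'olya's theorem gives the uniform convergence.
\end{proof}

\begin{lemma}[The classical cases]\label{classical}
If $\rho^+/\rho^-$ or $a^+/a^-$ is constant on $\K$, then $\K$ is stable.
\end{lemma}

\begin{proof}
A dilation of the positive half-line multiplies $a^+$ and $\rho^+$ by the same constant, so we may assume that the constant ratio is $1$. If $\rho^+=\rho^-$, then $A^+=A^-$, and this passes to the limit in Lemma \ref{compact}. The limit solves a uniformly elliptic It\^o equation on the line, whose law is unique \cite[Exercise 7.3.3]{SV}. We conclude by \eqref{dual} and Lemma \ref{compact}(iii).

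If $a^+=a^-$, then \eqref{pde} is in nondivergence form. Thus $Y(t,x)=\E\,\xi(\tilde X_t)$, where $\tilde X_0=x$ and $d\tilde X_r=\sigma(t-r,\tilde X_r)dW_r+b(t-r,\tilde X_r)dr$. The same argument applies to $\tilde X$ along any sequence $(t_n,x_n)\to(t,x)$. Uniformity for large $|x|$ follows from the limits of $\xi$ at infinity.
\end{proof}

\subsection{Existence and uniqueness at small contrast}

For a finite measure $\mu$ and a function $f$, define the Abel integrals
\[
\I_\pm\mu(t)=\int_{[0,t)}\frac{\mu(dr)}{\sqrt{\pi\,(s^\pm(t)-s^\pm(r))}},\qquad \I_\pm f=\I_\pm(f\,ds^\pm).
\]
They are injective, since applying one twice gives the primitive, and they are compact on $L^2(0,T)$. We use the following form of the Coifman--McIntosh--Meyer theorem \cite[Theorem 3.1(iii)]{AKM}. If $\omega$ is a complex function with $\|\omega-1\|_\infty<\frac12$, then $i\omega\frac{d}{dt}$ has a bounded holomorphic functional calculus in $L^2(\R)$ on the double sector $|\arg(\pm\zeta)|<\pi/4$, with a bound independent of $\omega$.

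\begin{lemma}[Change of clock]\label{clock}
There is an absolute constant $\delta_0>0$ with the following property. If $s^-(t)=t$ and $|\kappa|\le\delta_0$, there is an operator $\Gamma$ on $L^2(0,T)$ with $\I_+\Gamma=\I_-$ and $\|\Gamma-1\|\le\frac12$.
\end{lemma}

\begin{proof}
Let $D_\omega=\omega\frac d{dt}$, with domain $H^1(\R)$. By the quoted theorem, $D_\omega$ is sectorial and $\|D_\omega^{iy}\|\le Ce^{\pi|y|}$. The family $D_\omega^\zeta D_1^{-\zeta}$ equals $D_\omega^{iy}D_1^{-iy}$ at $\zeta=iy$, and $D_\omega^{iy}\,\omega\,D_1^{-iy}$ at $\zeta=1+iy$. Apply the three lines theorem to $e^{\zeta^2}D_\omega^\zeta D_1^{-\zeta}f$, with $\hat f\in C_c^\infty(\R\setminus\{0\})$. It shows that $\Gamma_\omega=D_\omega^{1/2}D_1^{-1/2}$ has norm at most an absolute constant.

The formula $D_\omega^{1/2}=\frac1\pi\int_0^\infty r^{-1/2}(r+D_\omega)^{-1}D_\omega\,dr$ on $H^1$ shows that $\Gamma_\omega$ is holomorphic in $\omega$. Since $\Gamma_1=1$, the Schwarz lemma gives $\|\Gamma_\omega-1\|\le C\|\omega-1\|_\infty$.

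Take $\omega=e^{-2\kappa}$ on $[0,T]$ and $\omega=1$ elsewhere. Then $D_\omega=d/ds^+$, and $D_\omega^{1/2}$ is the causal half-derivative in the variable $s^+$. Let $f=\varphi'$ with $\varphi\in C_c^\infty(0,\infty)$. Then $D_1^{-1/2}f=\I_-f$ belongs to $H^1$ and vanishes for negative times. Hence $\Gamma_\omega f$ vanishes there too, and $\I_+\Gamma_\omega f=\I_-f$. Such $f$ are dense in $L^2(0,\infty)$. We let $\Gamma$ be the compression of $\Gamma_\omega$ to $L^2(0,T)$.
\end{proof}

The next lemma concerns all $\sigma$-processes, and does not assume that $\mu^\pm$ have densities. Let $G(s,x)=(2\pi s)^{-1/2}e^{-x^2/(2s)}$.

\begin{lemma}[Square integrability of the local time]\label{L2}
Assume that $s^-(t)=t$ and $|\kappa|\le\delta_0$. Let $X$ be a $\sigma$-process starting from $x\ne0$, and put $g^\pm(t)=\1_{\{\pm x>0\}}G(s^\pm(t),x)$. There is $f\in L^2(0,T)$, with $\|f\|_2\le C_T/|x|$, such that
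\[
\mu^+=(g^++\Gamma f)\,ds^+,\qquad \mu^-=(g^--f)\,ds^- .
\]
\end{lemma}

\begin{proof}
\textbf{Balance of mass.} Put $F(t)=2^{-1/2}\big(\P(X_t>0)-\1_{\{x>0\}}\big)$. Apply It\^o's formula to $\operatorname{erf}\big(X^\pm_r/\sqrt{2(s^\pm(t)-s^\pm(r))}\big)$ and let $r\uparrow t$. We have $\P(X_t=0)=0$, and $\sqrt2\,\I_\pm g^\pm=\1_{\{\pm x>0\}}\operatorname{erfc}(|x|/\sqrt{2s^\pm})$. Therefore
\begin{equation}\label{abel}
F=\I_+\mu^+-\I_+g^+=\I_-g^--\I_-\mu^- .
\end{equation}

\textbf{A domination principle.} Let $w=\I_\pm g-\I_\pm\mu$, with $g\in L^2$ and $\mu\ge0$, and let $\eta>0$. We claim that if $g=0$ a.e.\ on $\{w>\eta\}$, then $w\le\eta$ a.e.

Work in the variable $s^\pm$, extend everything by zero to negative times, and mollify with a kernel supported in $(0,\eps)$. Then $\partial^{1/2}w_\eps\le g_\eps$, where
\[
\partial^{1/2}w(t)=\frac1{2\sqrt\pi}\int_0^\infty\big(w(t)-w(t-r)\big)\,r^{-3/2}dr .
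\]
Let $\phi\ge0$ be smooth and convex, with bounded derivative, vanishing exactly on $(-\infty,\eta]$. Convexity gives $\partial^{1/2}\phi(w_\eps)\le\phi'(w_\eps)g_\eps$. Apply the Abel integral and let $\eps\to0$. We get $\phi(w)\le\I_\pm(\phi'(w)g)=0$, which is the claim.

\textbf{Approximation of $F$.} For a Borel function $\theta$ with values in $[0,1]$, consider the equation
\begin{equation}\label{theta}
(1-\theta)(g^++\Gamma f)=\theta\,(g^--f).
\end{equation}
It reads $f+(1-\theta)(\Gamma-1)f=\theta g^--(1-\theta)g^+$. So it has a unique solution $f_\theta\in L^2$, and $\|f_\theta\|_2\le2\|g^++g^-\|_2\le C_T/|x|$. By dominated convergence, $f_\theta$ is continuous in $\theta$ for convergence in measure.

Let $H:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. The map $\tilde F\mapsto\I_-f_{H(F-\tilde F)}$ is continuous on $L^2$ and has relatively compact range. Schauder's theorem gives a fixed point $\tilde F=\I_-\tilde f=\I_+\Gamma\tilde f$. By \eqref{abel},
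\[
\tilde F-F=\I_+(g^++\Gamma\tilde f)-\I_+\mu^+,\qquad F-\tilde F=\I_-(g^--\tilde f)-\I_-\mu^- .
\]
Where $\tilde F-F>\eta$ we have $\theta=0$, so $g^++\Gamma\tilde f=0$. Where $F-\tilde F>\eta$ we have $\theta=1$, so $g^--\tilde f=0$. The domination principle gives $|F-\tilde F|\le\eta$.

Let $\eta\to0$, and let $f$ be a weak limit of the functions $\tilde f$. Then $F=\I_-f=\I_+\Gamma f$. The lemma follows from \eqref{abel} and the injectivity of $\I_\pm$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{small}
Let $\K$ be a compact set of modes on which $\kappa$ oscillates by at most $\delta_0$. For every $\K$-valued path, every $b^\pm$, and every initial law with no atom at $0$, equation \eqref{sde} has a weak solution, unique in law. Moreover, $\K$ is stable.
\end{theorem}

\begin{proof}
By Girsanov's theorem and Lemma \ref{compact}(iii), we may take $b=0$. A dilation of the positive half-line and a deterministic change of time put any given path in the setting of Lemma \ref{L2}.

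\paragraph{Uniqueness.} Let $X$ be a $z$-diffusion from $x\ne0$. The relation $\mu^+=\gamma\mu^-$ says that the function $f$ of Lemma \ref{L2} solves \eqref{theta} with $\theta=\gamma/(e^{2\kappa}+\gamma)$. So $\mu^\pm$ are determined.

Let $\varphi\in C_c^\infty(0,\infty)$. Let $v$ solve the backward heat equation on the half-line in the clock $s^\pm$, with $v(t,\cdot)=\varphi$ and $v(\cdot,0)=0$. It\^o's formula gives
\[
\E\,\varphi(X_t^\pm)=v(0,x^\pm)+\int_0^tv_y(r,0)\,\mu^\pm(dr).
\]
So the law of $X_t$ is determined. This holds for every starting time and every nonzero starting point. At each fixed time $X_t\ne0$ a.s., and the conditional law of the future is that of a $z$-diffusion from $X_t$. Hence all finite-dimensional distributions are determined.

\paragraph{Existence and stability.} Condition on $X_0$ in Lemma \ref{L2}. For every $\sigma$-process whose volatilities come from a $\K$-valued path, and every Borel set $O$, we obtain
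\begin{equation}\label{ui}
\mu^\pm(O)\le C\,\E\min\big(1,|O|^{1/2}/|X_0|\big).
\end{equation}
Let $z_n\to z$ in $L^1$ be $\K$-valued step paths, and let $X$ be a limit point of their diffusions. For every continuous function $\tilde\gamma$,
\[
\E\Big|A_t^+-\int_0^t\gamma\,dA^-\Big|\le\int|\gamma-\tilde\gamma|\,d\mu^-+\limsup_n\int|\gamma_n-\tilde\gamma|\,d\mu_n^- .
\]
By \eqref{ui}, the right side tends to $0$ as $\tilde\gamma\to\gamma$ boundedly in measure. So $X$ is a $z$-diffusion. By uniqueness the whole sequence converges, and \eqref{dual} gives stability.
\end{proof}

\begin{remark}
Applying the theorem on finitely many successive intervals gives existence and uniqueness in law, for the same initial laws, whenever $t\mapsto\kappa(t)$ has one-sided limits everywhere. In particular, $\sigma^+/\sigma^-$ may be any positive continuous function, with $\gamma$ only Borel.
\end{remark}

\section{The Switching Problem}

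Throughout this section $b=0$ and, except in the statement of Theorem \ref{power}, $\sigma^-=1$. A mode is then a pair $(\kappa,\beta)\in\R\times(-1,1)$. We fix an initial law. For a step path $\zeta$, let $Q(\zeta)$ be the law of $(X,A^+,A^-)$, and measure the distance between laws by the Prokhorov metric. By Lemma \ref{compact}, $Q(\zeta)$ is continuous in the values of $\zeta$, and convergence of laws implies convergence of $\mu^\pm(I)$ for each interval $I$.

\subsection{Effective modes}

\begin{lemma}[Periodic switching]\label{periodic}
Every $1$-periodic step path $z(\cdot)$ has an \emph{effective mode} $z^*$ with the following property. Let $\zeta$ be a step path equal to $z^*$ on an interval $I$, and let $\zeta_n$ be obtained by inserting $n$ rescaled periods of $z(\cdot)$ in $I$. Then $Q(\zeta_n)\to Q(\zeta)$. The effective mode is given by
\[
e^{2\kappa^*}=\int_0^1e^{2\kappa(t)}dt,\qquad \gamma^*=\lim_{t\to\infty}\frac{\E_0A_t^+}{\E_0A_t^-},
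\]
where $\E_0$ refers to the $z(\cdot)$-diffusion starting from $0$.
\end{lemma}

\begin{proof}
Let $X$ be a $z(\cdot)$-diffusion on $[0,\infty)$, with any initial law. Let $\tau_0$ be its first zero. Given $\tau_k$, wait until $|X|=1$, and let $\tau_{k+1}$ be the next zero. The times $\tau_k$ modulo $1$ form a Markov chain on the circle. It satisfies Doeblin's condition, because the time needed to go from $\pm1$ to $0$ has a density bounded below on $[1,2]$.

Let $\Delta_k^\pm$ be the increments of $A^\pm$ on $[\tau_k,\tau_{k+1}]$. Since $|X|$ is a time-changed reflected Brownian motion, $\Delta_k^++\Delta_k^-$ is a standard exponential variable, independent of the past. Let $\gamma^*$ be the ratio of the stationary means of $\Delta_k^+$ and $\Delta_k^-$. Under Doeblin's condition the Poisson equation has a bounded solution \cite{MT}. Hence $(A^+-\gamma^*A^-)_{\tau_k}$ is the sum of a bounded term and a martingale whose increments are bounded in $L^2$.

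It follows that $k^{-1}\sup_{r\le\tau_k}|A_r^+-\gamma^*A_r^-|\to0$ and $k^{-1}(A^++A^-)_{\tau_k}\to1$ in probability, uniformly in the initial law. Since $A_t^\pm=O(\sqrt t)$ in $L^2$, we deduce that
\begin{equation}\label{ratio}
t^{-1/2}\,\E\sup_{r\le t}|A_r^+-\gamma^*A_r^-|\longrightarrow0\qquad(t\to\infty),
\end{equation}
again uniformly. Also $\E_0(A_t^++A_t^-)=\E_0|X_t|\ge c\sqrt t$, by comparing the second and fourth moments of $X_t$. This gives the formula for $\gamma^*$.

By Brownian scaling and \eqref{ratio}, every limit point of $Q(\zeta_n)$ satisfies $dA^+=\gamma^*dA^-$ on $I$. The relations on the other intervals of $\zeta$ pass to the limit, and the clocks converge. Lemma \ref{compact} and uniqueness for step paths complete the proof.
\end{proof}

\begin{lemma}[Short pulses]\label{pulse}
Let $z$ be a mode and $v$ a step path on $[0,1]$. Consider the periodic path that equals $z$ on $[0,1-\eps)$ and runs through $v$, rescaled, on $[1-\eps,1)$. Its effective mode $z_\eps$ satisfies
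\begin{equation}\label{pulse1}
\gamma_\eps=\gamma+\frac{2\eps}{p^-}\int_\R\E^v_x\big[A_1^+-\gamma A_1^-\big]\,m(x)\,dx+o(\eps),
\end{equation}
where $m(x)=p^\pm/\sigma^\pm$ for $\pm x>0$, and $\E_x^v$ refers to the $v$-diffusion from $x$. If $v=(\kappa_v,\beta_v)$ is constant and $j=\kappa_v-\kappa$, then
\begin{align}
\gamma_\eps-\gamma&=\eps\,\frac{p_v^-}{p^-}\,(p^+e^j+p^-)(\gamma_v-\gamma)+o(\eps),\qquad \kappa_\eps-\kappa=\eps e^j\sinh j+o(\eps),\label{pulse2}\\
\beta_\eps-\beta&=\eps e^j\Big[\beta_v-\beta+\sinh^2(j/2)\,\beta_v(1-\beta^2)\Big]+o(\eps),\label{pulse3}
\end{align}
uniformly for $z$ and $v$ in compact sets.
\end{lemma}

\begin{proof}
Let $P_\eps$ be the transition kernel over one period, and put $\Pi_n=\sum_{k<n}P_\eps^k(0,\cdot)$. There is $c>0$, independent of small $\eps$, such that $P_\eps(x,[-k,k])\ge c$ whenever $k\ge1$ and $|x|\le k+1$. Hence
\[
c^k\,\Pi_n[-k,k]\le\Pi_nP_\eps^k[-1,1]\le\Pi_n[-1,1]+k .
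\]
So the measure $\Pi_n/\Pi_n[-1,1]$ gives mass at most $C^k$ to $[-k,k]$. We have $\E_x(A_1^++A_1^-)\le Ce^{-cx^2}$, while $\E_0(A_n^++A_n^-)\to\infty$. It follows that $\Pi_n[-1,1]\to\infty$.

Choose $n=n(\eps)$ such that $\Pi_n[-1,1]\ge1/\eps$ and $|\E_0A_n^+/\E_0A_n^--\gamma_\eps|\le\eps^2$. Put $\pi_\eps=\Pi_n/\Pi_n[-1,1]$. Then $\pi_\eps P_\eps-\pi_\eps$ has total variation at most $2\eps$.

Let $P^z_t$ be the semigroup of the constant mode $z$. The kernels have Gaussian tails, and the measures $\pi_\eps$ grow at most exponentially. So every vague limit of $\pi_\eps$ as $\eps\to0$ is a nonzero invariant measure of $P_1^z$. This chain is Harris recurrent, so the limit is $c_0\,m(x)dx$ for some $c_0>0$ \cite{MT}. We argue along such a subsequence. By the explicit kernel of skew Brownian motion, $\pi_\eps P^z_{1-\eps}$ has a density $m_\eps(x)\le Ce^{C|x|}$, which converges to $c_0m$ uniformly on bounded subsets of $\R\setminus\{0\}$.

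The process $A^+-\gamma A^-$ moves only during the pulses. Scaling therefore gives
\[
\gamma_\eps-\gamma+O(\eps^2)=\frac{\int\E_x[A_1^+-\gamma A_1^-]\,\pi_\eps(dx)}{\int\E_xA_1^-\,\pi_\eps(dx)}
=\frac{\eps\int\E_x^v[A_1^+-\gamma A_1^-]\,m_\eps(\sqrt\eps\,x)\,dx}{c_0\int\E^z_xA_1^-\,m(x)\,dx+o(1)} .
\]
For a skew Brownian motion, $\E_yL_1=\int_0^1G(r,y)dr$, whose integral over a half-line is $\frac12$. Hence, for constant $v$,
\[
\int_\R\E_x^vA_1^-\,m(x)\,dx=\tfrac12\,p_v^-\,(p^+e^j+p^-).
\]
For $v=z$ this equals $p^-/2$. Dominated convergence now gives \eqref{pulse1} and the first formula in \eqref{pulse2}. The second follows from $e^{2\kappa_\eps}=(1-\eps)e^{2\kappa}+\eps e^{2\kappa_v}$. Uniformity follows by letting $z$ and $v$ vary along convergent sequences in the same argument.

Finally, write $\mathsf c=\cosh(j/2)$ and $\mathsf s=\sinh(j/2)$. By \eqref{kb}, $d\beta=\frac12(1-\beta^2)(d\log\gamma-d\kappa)$. So the coefficient of $\eps e^j$ in $\beta_\eps-\beta$ is
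\[
(\mathsf c+\beta\mathsf s)\big[\mathsf s(1-\beta\beta_v)+\mathsf c(\beta_v-\beta)\big]-(1-\beta^2)\,\mathsf{s}\mathsf{c}=\beta_v(\mathsf c^2-\beta^2\mathsf s^2)-\beta ,
\]
which is \eqref{pulse3}.
\end{proof}

The last term in the bracket of \eqref{pulse3} is the amplification mentioned in the introduction. If $\beta_v=\beta\ne0$ and $j\ne0$, it pushes $\beta$ away from $0$.

\subsection{Mixtures of modes}

The \emph{hull} $\widehat\K$ of a compact set $\K$ is the smallest closed set of modes that contains $\K$ and the effective mode of every periodic step path with values in $\widehat\K$. It is compact, because $\kappa^*$ and $\gamma^*$ lie between the extreme values of $\kappa$ and $\gamma$ along the path.

\begin{lemma}[Replacement]\label{replace}
Let $z\in\widehat\K$, and let finitely many step paths equal $z$ on an interval $I$. One can replace $z$ on $I$ by a $\K$-valued step path, the same for all of them, while changing their laws as little as desired.
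\end{lemma}

\begin{proof}
The set of modes with this property, for all intervals and all finite families, contains $\K$. It is closed by the continuity of $Q$. It also contains the effective mode of each periodic step path with values in it: apply Lemma \ref{periodic}, and then replace the finitely many new pieces one after another.
\end{proof}

Let $z'=(\kappa',\beta')$ and $z''=(\kappa'',\beta'')$, with $\kappa'<\kappa''$. On $[\kappa',\kappa'')$, solve
\begin{equation}\label{ode}
\frac{d\beta}{d\kappa}=\frac{\beta''-\beta}{\sinh(\kappa''-\kappa)}+\frac12\tanh\Big(\frac{\kappa''-\kappa}2\Big)\,\beta''\,(1-\beta^2),\qquad\beta(\kappa')=\beta' .
\end{equation}
The solution stays in $(-1,1)$. For $\kappa'<\kappa<\kappa''$, we call $(\kappa,\beta(\kappa))$ the \emph{mixture of $z'$ and $z''$ at $\kappa$}. The value $\beta(\kappa)$ is a smooth odd function of the pair $(\beta',\beta'')$, and it is strictly increasing in each variable.

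\begin{lemma}[Mixtures]\label{mix}\leavevmode
\begin{enumerate}
\item[(i)] A mixture of two modes of $\widehat\K$ belongs to $\widehat\K$. Its coefficient $\gamma$ lies strictly between $\gamma'$ and $\gamma''$, unless all three are equal.
\item[(ii)] For $i=1,2$, let $\zeta^i$ be a step path equal on $I$ to the mixture at $\kappa$ of $(\kappa',\beta_i')$ and $(\kappa'',\beta_i'')$. Let $\eta>0$. There is a finite union of intervals $E\subset I$, independent of $i$, with the following property. Replacing $\zeta^i$ by $(\kappa'',\beta_i'')$ on $E$ and by $(\kappa',\beta_i')$ on $I\setminus E$ preserves $\int_I(\sigma^+)^2dt$ and changes $Q(\zeta^i)$ by less than $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $M$, define $\eps$ by $(1-\eps)^M(e^{2\kappa''}-e^{2\kappa'})=e^{2\kappa''}-e^{2\kappa}$. Let $z_0=z'$, and let $z_{k+1}$ be the effective mode in Lemma \ref{pulse} for $z=z_k$ and $v=z''$. These modes stay in the hull of $\{z',z''\}$, and the first coordinate of $z_M$ is exactly $\kappa$. By \eqref{pulse2} and \eqref{pulse3}, they form an Euler scheme for \eqref{ode}, with $O(1/\eps)$ steps and an error $o(\eps)$ at each step. So $z_M$ tends to the mixture as $M\to\infty$. By \eqref{pulse2}, along \eqref{ode} the derivative $d\gamma/d\kappa$ is a positive continuous multiple of $\gamma''-\gamma$. This proves (i).

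For (ii), first replace the two mixtures by the corresponding modes $z^i_M$, with $M$ large. By Lemma \ref{periodic}, replace $z_M^i$ by a fast alternation of $z^i_{M-1}$ and $(\kappa'',\beta_i'')$. Treat each piece carrying $z^i_{M-1}$ in the same way, and continue down to $z_0^i$. The fraction $\eps$ does not depend on $i$, and at each replacement any large enough number of periods serves both values of $i$.
\end{proof}

Mixtures of matched modes are matched. Nevertheless, a cycle through three matched modes can produce a bias.

\begin{lemma}[Creating a bias]\label{seed}
If $\widehat\K$ contains $(\kappa',0)$ and $(\kappa'',0)$, then for each $\kappa\in(\kappa',\kappa'')$ it contains modes $(\kappa,\beta)$ with $\beta>0$ and with $\beta<0$.
\end{lemma}

\begin{proof}
By Lemma \ref{mix}, $\widehat\K$ contains all matched modes between the two given ones. It suffices to find one mode of each sign with first coordinate in $(\kappa',\kappa'')$, since it can then be mixed with the two endpoints.

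Apply \eqref{pulse1} with $z=(\kappa,0)$, where $\kappa\in(\kappa',\kappa'')$, and with a matched pulse for which $\sigma^+=e^\kappa\omega(t)$. Here $\omega=\omega_1$ on $[0,1-\tau)$ and $\omega=\omega_2$ on $[1-\tau,1]$, where $\omega_1,\omega_2>1$ are distinct and close to $1$.

The process $Z=X/\sigma$ is a Brownian motion between switching times. At a switch, its density at $0+$ is multiplied by the ratio of the new to the old value of $\sigma^+$. Just before the pulse, the measure $2m\,dx$ corresponds to Lebesgue measure for $Z$. Let $\ell(t)$ be the resulting density of $Z_t$ at $0$. Then $\log(\gamma_\eps/\gamma)=\eps\int_0^1(\omega-1)\ell\,dt+o(\eps)$, and hence
\[
\beta_\eps=\frac\eps2\int_0^1(\omega-1)\Big(\ell-\frac{1+\omega}2\Big)dt+o(\eps).
\]
On the first interval, $\ell=(1+\omega_1)/2$. On the second, $\ell$ tends uniformly to $\frac14(1+\omega_1)(1+\omega_2/\omega_1)$ as $\tau\to0$. So the integral equals
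\[
\tau\,\frac{(\omega_1-1)(\omega_2-1)(\omega_1-\omega_2)}{4\omega_1}+o(\tau).
\]
Taking $\tau$ small and then $\eps$ small gives either sign, according to the order of $\omega_1$ and $\omega_2$.
\end{proof}

\subsection{Non-uniqueness at large contrast}

\begin{lemma}[Self-sustaining chains]\label{chain}
Suppose that $\widehat\K$ contains $(\kappa',0)$ and $(\kappa'',0)$, with $\kappa''-\kappa'>\sqrt2\pi$. There are $\kappa_0<\dots<\kappa_N$ and modes $z_k^i=(\kappa_k,\beta_k^i)\in\widehat\K$, for $i=1,2$, such that:
\begin{enumerate}
\item[(i)] $\beta_0^i=\beta_N^i=0$, and $\beta_k^1>0>\beta_k^2$ for $0<k<N$;
\item[(ii)] for $0<k<N$, the mode $z_k^i$ is the mixture of $z^i_{k-1}$ and $z^i_{k+1}$ at $\kappa_k$;
\item[(iii)] $\gamma_k^i$ is strictly increasing in $k$.
\end{enumerate}
Given $\eta>0$, if $\kappa''-\kappa'$ is large enough, one can also have $\beta_k^1>1-\eta$ and $\beta_k^2<-1+\eta$ for some $k$.
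\end{lemma}

\begin{proof}
Let $\kappa_k=\kappa'+kh$, with $Nh\le\kappa''-\kappa'$. Let $\Phi(x,y)$ be the second coordinate of the mixture of $(-h,x)$ and $(h,y)$ at $0$. Equation \eqref{ode} is invariant under translations in $\kappa$, and here it can be written as
\[
\frac d{d\kappa}\,\frac{\beta-y}{\tanh((h-\kappa)/2)}=\frac y2\,(1-\beta^2).
\]
With $\tau=\tanh(h/2)$, integration gives
\begin{equation}\label{Phi}
\Phi(x,y)=y+\frac{1+\tau^2}2\,(x-y)+\frac{\tau y}2\int_{-h}^0(1-\beta^2)\,d\kappa .
\end{equation}
So the partial derivatives of $\Phi$ at the origin are $\frac12(1+\tau^2)$ and $\frac12(1-\tau^2+h\tau)$. The second is the larger, since $h>2\tau$.

On vectors with $\beta_0=\beta_N=0$, define the increasing map $(\mathcal T\beta)_k=\Phi(\beta_{k-1},\beta_{k+1})$ for $0<k<N$. Let $\psi_k=\sin(\pi k/N)$. Suppose that
\begin{equation}\label{unstable}
\big(1+\tanh^2(h/2)\big)\cos(\pi/N)>1 .
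\end{equation}
Then $\mathcal T(\eps\psi)>\eps\psi$ at all interior indices, for all $\eps$ in some interval $(0,\eps_0]$. For $h=(\kappa''-\kappa')/N$, the left side of \eqref{unstable} is
\[
1+\frac{(\kappa''-\kappa')^2-2\pi^2}{4N^2}+O(N^{-4}),
\]
so \eqref{unstable} holds for large $N$.

The vectors with $(\kappa_k,\beta_k)\in\widehat\K$ for all $k$ form a compact set, which $\mathcal T$ maps into itself by Lemma \ref{mix}. This set is a product, so it has a largest element $\bar\beta$. By Lemma \ref{seed}, $\bar\beta\ge\eps\psi$ for some $\eps\in(0,\eps_0]$. Therefore $\mathcal T^n\bar\beta$ decreases to a fixed point $\beta^1\ge\eps\psi$ in the same set. Starting from the smallest element gives $\beta^2$. This proves (i) and (ii). By Lemma \ref{mix}(i), consecutive differences of the $\gamma_k^i$ have the same sign. Since $\gamma^i_0=e^{\kappa_0}<e^{\kappa_N}=\gamma^i_N$, we get (iii).

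For the last assertion, take $h=1$ and $N$ large. Condition \eqref{unstable} then holds already with $6$ in place of $N$. Let $\psi$ and $\eps_0$ now refer to a window of seven consecutive indices. Take the largest $\eps\le\eps_0$ such that $\beta^1\ge\eps\psi$ on the window. Inside it, $\beta^1=\mathcal T\beta^1\ge\mathcal T(\eps\psi)>\eps\psi$, which forces $\eps=\eps_0$. Moving the window gives $\beta_k^1\ge\eps_0$ for $3\le k\le N-3$.

Put $\phi(y)=\Phi(y,y)$. By induction, $\beta_k^1\ge\phi^{n}(\eps_0)$ for $3+n\le k\le N-3-n$. By \eqref{Phi}, $\phi(y)>y$ on $(0,1)$, so the iterates $\phi^n(\eps_0)$ tend to $1$. The argument for $\beta^2$ is symmetric.
\end{proof}

\begin{remark}
For small $h$, the equation $\beta=\mathcal T\beta$ is a discretization of the Allen--Cahn equation $2\,d^2\beta/d\kappa^2+\beta-\beta^3=0$. Its Dirichlet problem has nonzero solutions exactly on intervals longer than $\sqrt2\pi$. This explains the constant, but it is not used in the proofs.
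\end{remark}

\begin{theorem}[Non-uniqueness]\label{main}
Let $\K$ be a compact set of modes with $\sigma^-=1$, whose hull contains two matched modes with $\kappa''-\kappa'>\sqrt2\pi$. For instance, $\K$ may consist of just these two modes. For every $T>0$ and every initial law, there are a $\K$-valued path $z$, locally constant outside a closed null set $\Sigma$, and two $z$-diffusions $X^1,X^2$ with this initial law, such that:
\begin{enumerate}
\item[(i)] $\P(X_T^1>0)>\P(X_T^2>0)$;
\item[(ii)] the local times of $X^1$ and $X^2$ do not charge $\Sigma$;
\item[(iii)] each $X^i$ is the limit in law of the diffusions of $\K$-valued step paths that converge to $z$ in $L^1$.
\end{enumerate}
In particular, $\K$ is not stable. Given $\eta>0$, if $\kappa''-\kappa'$ is large enough and $X_0=0$, one can have
\[
\P(X_T^1>0)>1-\eta\qquad\text{and}\qquad\P(X_T^2>0)<\eta .
\]
\end{theorem}

\begin{proof}
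Take the two chains of Lemma \ref{chain}, and an index $0<k_0<N$.

\paragraph{Construction.} At stage $n$ we have a finite partition of $[0,T]$ into \emph{active} and \emph{frozen} intervals, and two step paths $\zeta_n^1,\zeta_n^2$. An active interval has a label $k\in\{1,\dots,N-1\}$, and $\zeta_n^i=z_k^i$ on it. On a frozen interval the two paths equal the same mode of $\K$, and they are never modified again. At stage $0$, the whole of $[0,T]$ is active, with label $k_0$.

To pass to stage $n+1$, apply Lemma \ref{mix}(ii) to each active interval in turn. An interval with label $k$ is split into pieces with labels $k-1$ and $k+1$, and the splitting is the same for both paths. On the pieces with label $0$ or $N$, the two paths agree. By Lemma \ref{replace}, we replace them there by a common $\K$-valued step path, and we freeze its intervals.

Each of these finitely many operations changes the laws as little as we wish. Let $\mu_n^\pm$ be the expected local times for $\zeta_n^i$, where we omit the index $i$. Fix $\delta>0$. For both values of $i$, we require
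\begin{equation}\label{close}
\operatorname{dist}\big(Q(\zeta^i_{n+1}),Q(\zeta_n^i)\big)\le\delta\,2^{-n-1},\qquad\sum_I|\mu_{n+1}^\pm(I)-\mu_n^\pm(I)|\le2^{-n},
\end{equation}
where $I$ runs over the intervals of stage $n$. One more requirement is added in the next step.

\paragraph{The active set disappears.} Let $O_n$ be the union of the active intervals of stage $n$. Put $w(\gamma)=(\gamma-\gamma_0)(\gamma_N-\gamma)$ and
\[
V_n=\sum_{I\text{ active}}w(\gamma_{k(I)})\,\mu_n^-(I),
\]
where $k(I)$ is the label of $I$. Let $l_k(\gamma)=c_k+d_k\gamma$ be the affine function that agrees with $w$ at $\gamma_{k-1}$ and $\gamma_{k+1}$. By Lemma \ref{chain}(iii) and strict concavity, there is $q<1$ such that $l_k(\gamma_k)\le q\,w(\gamma_k)$ for $0<k<N$.

Consider an interval $I$ with label $k$, after the splittings and before the freezing. Let $\gamma(t)$ and $\mu^\pm$ denote the coefficient and the expected local times at that point. Since $\mu^+=\gamma\mu^-$,
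\[
\int_Iw(\gamma(t))\,\mu^-(dt)=\int_Il_k(\gamma(t))\,\mu^-(dt)=c_k\,\mu^-(I)+d_k\,\mu^+(I).
\]
The right side can be made arbitrarily close to $c_k\mu_n^-(I)+d_k\mu_n^+(I)=l_k(\gamma_k)\mu_n^-(I)$. The function $w$ vanishes on the pieces to be frozen, and freezing changes the masses of the other pieces as little as we wish. So we may also require
\[
V_{n+1}\le qV_n+2^{-n}.
\]
Then $V_n\to0$, and hence $\mu_n^\pm(O_n)\to0$.

The splittings preserve $\int_I(\sigma^+)^2dt$. So the same argument, with $e^{2\kappa_k}$ and Lebesgue measure in place of $\gamma_k$ and $\mu^-$, gives $|O_n|\to0$.

\paragraph{Passage to the limit.} Let $\Sigma$ be the complement of the union of the interiors of all frozen intervals. It is closed, and for each $n$ it is contained in $O_n$ up to a finite set. So it is null. Define $z$ by its frozen values off $\Sigma$, and by a fixed element of $\K$ on $\Sigma$. Then $\zeta_n^i\to z$ in $L^1$ for both $i$.

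By \eqref{close}, the laws $Q(\zeta_n^i)$ converge. By Lemma \ref{compact}, the limit is the law of a $\sigma$-process $X^i$ with the volatilities of $z$. The relation $dA^+=\gamma\,dA^-$ passes to the limit on each frozen interval. By \eqref{close} again, the expected local times of $X^i$ satisfy
\[
\mu^\pm(\Sigma)\le\mu^\pm(O_n)\le\mu_n^\pm(O_n)+2^{1-n}\longrightarrow0 .
\]
This proves (ii), and it shows that $X^1$ and $X^2$ are both $z$-diffusions.

For (iii), apply Lemma \ref{replace} to the active intervals of $\zeta_n^i$, now separately for each $i$, with total error at most $2^{-n}$. The resulting step paths are $\K$-valued, and they agree with $z$ a.e.\ outside $O_n$.

\paragraph{The two solutions differ.} For the constant mode $z_{k_0}^i$, with $\tau_0$ the first zero of $X$,
\[
\P(X_T>0)=\P(X_0>0,\ \tau_0>T)+\frac{1+\beta^i_{k_0}}2\,\P(\tau_0\le T).
\]
The two probabilities on the right do not depend on $i$, and the second is positive. The law of $X^i$ is within $\delta$ of the law for this constant mode, under which $X_T$ has no atom at $0$. So (i) holds if $\delta$ is small. The last assertion of the theorem follows in the same way from the last assertion of Lemma \ref{chain}.

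Finally, take an initial law with a Lipschitz distribution function, and interlace the two sequences in (iii). By \eqref{dual} and (i), $\K$ is not stable.
\end{proof}

\begin{remark}
By (ii), the values of the coefficients on $\Sigma$ play no role. For a Lipschitz distribution function $\xi$, the functions $Y^i(t,x)=\P(X_t^i\le x)$ are bounded, continuous and nondecreasing in $x$. They solve the heat equation in each phase, and they satisfy the transmission conditions of \eqref{pde} classically at every $t\notin\Sigma$. Their fluxes at the interface are integrable in time and have no singular part, since $\mu^\pm=\frac12(\sigma^\pm)^2Y^i_x(t,0\pm)\,dt$.
\end{remark}

\subsection{Power laws}

\begin{theorem}[Classification of power laws]\label{power}
Let $(\nu_1,\nu_2)\ne(0,0)$. Consider the modes for which $a^+/a^-=u^{\nu_1}$ and $\rho^+/\rho^-=u^{\nu_2}$ for some $u>0$. Every compact set of such modes is stable if and only if
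\[
\nu_1\,\nu_2\,(\nu_1+\nu_2)=0 .
\]
In all other cases, uniqueness in law fails for a path that uses at most three of these modes.
\end{theorem}

\begin{proof}
If $\nu_1\nu_2=0$, apply Lemma \ref{classical}. If $\nu_1+\nu_2=0$, then $\kappa=0$, and Theorem \ref{small} applies.

In the remaining cases take $\sigma^-=1$. By \eqref{kb}, the modes are those with
\[
\beta=\tanh(\vartheta\kappa/2),\qquad\vartheta=\frac{\nu_2-\nu_1}{\nu_2+\nu_1}\ne\pm1 .
\]
If $\vartheta=0$, they are matched, and Theorem \ref{main} applies directly. Since \eqref{ode} is odd, we may now assume that $\vartheta>0$.

Fix $\kappa'<0$, and mix the mode of the family at $\kappa'$ with the one at $\kappa''$. As $\kappa''\to\infty$, we have $\beta''\to1$, and \eqref{ode} converges locally uniformly to $d\beta/d\kappa=\frac12(1-\beta^2)$. The limiting solution is $\tanh\frac12(\vartheta\kappa'+\kappa-\kappa')$, which changes sign at $(1-\vartheta)\kappa'>\kappa'$. So, for all large $\kappa''$, some mixture is a matched mode whose first coordinate is within $1$ of $(1-\vartheta)\kappa'$.

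Since $\vartheta\ne1$, two distant values of $\kappa'$ and one large $\kappa''$ give three modes whose hull contains matched modes more than $\sqrt2\pi$ apart. Theorem \ref{main} completes the proof.
\end{proof}

\section{Examples of Applications: A Heat Regulation Game}

We return to a game modelled on \cite[Section 4]{AZ}. The players choose predictable controls $u_1,u_2$ with values in compact sets $U_1,U_2\subset\R$. The coefficients $\rho^\pm,a^\pm>0$ and $b^\pm$ are continuous functions of $u=(u_1,u_2)$. The temperature and the costs are
\begin{gather*}
dY(t,x)=\big[\mathcal A^{u(t)}Y(t,x)+\alpha_1(x)u_1(t)+\alpha_2(x)u_2(t)\big]dt+\sigma_0\,dB(t),\qquad Y(0,\cdot)=\xi,\\
J^i(u)=\E\Big[c_i\int_0^Tu_i(t)^2dt+\int_\R Y(T,x)^2\,w_i(x)\,dx\Big].
\end{gather*}
Here $B$ is a Brownian motion, $\sigma_0$ and $c_i$ are constants, $\alpha_i\in C_0(\R)$, and the weights $w_i\ge0$ are integrable.

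Call a control \emph{elementary} if it is constant in time on each interval of a finite deterministic partition. For such controls,
\begin{equation}\label{duhamel}
Y(t)=S^u(t,0)\,\xi+\int_0^tS^u(t,r)\big[\alpha_1u_1(r)+\alpha_2u_2(r)\big]dr+\sigma_0B(t),
\end{equation}
where $S^u$ is the evolution operator of \eqref{pde} along the realized control. Elementary controls are dense among predictable controls in $L^1(dt\otimes d\P)$.

\subsection{Stable case: the game is well defined}

\begin{corollary}
Suppose that on $U_1\times U_2$ either $\kappa$ oscillates by at most $\delta_0$, or one of the ratios $\rho^+/\rho^-$, $a^+/a^-$ is constant. Then $J^1$ and $J^2$ extend uniquely to continuous functionals of the predictable controls. For $\eps\ge0$, every $\eps$-Nash equilibrium among elementary controls is an $\eps$-Nash equilibrium among all predictable controls.
\end{corollary}

\begin{proof}
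Let elementary controls converge in $L^1(dt\otimes d\P)$. Along a subsequence, they converge in $L^1(0,T)$ almost surely. By Theorem \ref{small} or Lemma \ref{classical}, applied on each interval $[r,T]$, the right side of \eqref{duhamel} at $t=T$ converges uniformly in $x$. Its limit depends only on the limiting control. Since $|Y(T,x)|\le C+|\sigma_0B(T)|$, the costs converge. The Nash inequalities then extend by density.
\end{proof}

\subsection{Unstable case: the controls do not determine the costs}

Let the left phase be inert, with $\rho^-=a^-=1$. Player 1 sets $a^+=u_1$, and player 2 sets $\rho^+=u_2$. Take $U_1=U_2=\{1,R\}$, $b=0$ and $\alpha_1=\alpha_2=0$, and let $\xi$ be a Lipschitz distribution function. If either player keeps a constant control, the problem of the other is well defined for every $R$, by Lemma \ref{classical}.

\begin{corollary}
Let $R>e^{\sqrt2\pi}$. There are weights $w_1=w_2$, a deterministic control $u$, and two sequences of deterministic elementary controls converging to $u$ in $L^1$, along which each cost has two different limits. In particular, the costs have no continuous extension to predictable controls.
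\end{corollary}

\begin{proof}
The actions $(1,1)$ and $(R,R)$ give matched modes with $\kappa=0$ and $\kappa=\log R$. Theorem \ref{main} provides the two sequences. By \eqref{dual}, \eqref{duhamel} and Lemma \ref{compact}(iii), their states converge uniformly to $Y^1+\sigma_0B$ and $Y^2+\sigma_0B$. Here $Y^1,Y^2$ are deterministic and continuous, and $0\le Y^1(T,0)<Y^2(T,0)$. Let $w_1=w_2$ be the indicator of a bounded interval around $0$ on which $Y^1(T,\cdot)<Y^2(T,\cdot)$. The limits of $J^i$ then differ by
\[
\int_\R\big(Y^2(T,x)^2-Y^1(T,x)^2\big)\,w_i(x)\,dx>0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} N. Agram and E. Zougar, Nonzero-sum stochastic differential games for controlled convection-diffusion SPDEs, arXiv:2604.02998 (2026).

\bibitem{AKM} A. Axelsson, S. Keith and A. McIntosh, Quadratic estimates and functional calculi of perturbed Dirac operators, \emph{Invent. Math.} 163 (2006), 455--497.

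\bibitem{CS} G. Chen and M. Safonov, On second order elliptic and parabolic equations of mixed type, \emph{J. Funct. Anal.} 272 (2017); arXiv:1401.0351.

\bibitem{CMM} R. R. Coifman, A. McIntosh and Y. Meyer, L'int\'egrale de Cauchy d\'efinit un op\'erateur born\'e sur $L^2$ pour les courbes lipschitziennes, \emph{Ann. of Math.} 116 (1982), 361--387.

\bibitem{DL} H. Dong and Z. Li, On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle, arXiv:2609.25568 (2026).

\bibitem{EM} P. \'Etor\'e and M. Martinez, Time inhomogeneous stochastic differential equations involving the local time of the unknown process, and associated parabolic operators, \emph{Stochastic Process. Appl.} 128 (2018); arXiv:1608.07149.

\bibitem{HS} J. M. Harrison and L. A. Shepp, On skew Brownian motion, \emph{Ann. Probab.} 9 (1981), 309--313.

\bibitem{LG} J.-F. Le Gall, One-dimensional stochastic differential equations involving the local times of the unknown process, in \emph{Stochastic Analysis and Applications}, Lecture Notes in Math. 1095, Springer, 1984, 51--82.

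\bibitem{Lejay} A. Lejay, On the constructions of the skew Brownian motion, \emph{Probab. Surv.} 3 (2006), 413--466.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{Mi} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.

\bibitem{Na} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 24 (1997), 537--549.

\bibitem{No} A. N. Norris, A differential scheme for the effective moduli of composites, \emph{Mech. Mater.} 4 (1985), 1--16.

\bibitem{Sa} M. V. Safonov, Nonuniqueness for second-order elliptic equations with measurable coefficients, \emph{SIAM J. Math. Anal.} 30 (1999), 879--895.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

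\bibitem{TPB} D. Torrent, O. Poncelet and J.-C. Batsale, Nonreciprocal thermal material by spatiotemporal modulation, \emph{Phys. Rev. Lett.} 120 (2018), 125501.

\bibitem{We} S. Weinryb, \'Etude d'une \'equation diff\'erentielle stochastique avec temps local, in \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, Springer, 1983, 72--77.

\end{thebibliography}

\end{document}
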